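\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\Gr}[1]{\mathsf{#1}}
\newcommand{\CGr}[1]{\overline{\mathsf{#1}}}
\newcommand{\V}[1]{\mathsf{V}(#1)}
\newcommand{\CK}[2]{\overline{\mathsf{K}(#1,#2)}}
\newcommand{\af}{\alpha_{\mathrm{f}}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\zero}{\mathtt{0}}
\newcommand{\one}{\mathtt{1}}
\newcommand{\two}{\mathtt{2}}

\title{\bf Every Sufficiently Large Rational Number\\ Is the Shannon Capacity of a Graph}
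\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that every rational number $r\geq 270$ is the Shannon capacity of a finite connected graph.
The threshold does not depend on the denominator of $r$, and the graphs are explicit. There is one graph,
of capacity $186$, whose disjoint union with the complement of the Kneser graph $\mathsf{K}(6a,6q)$ has
capacity exactly $\frac{a}{q}+186$ for all positive integers $a,q$ with $a\geq 84q$.
The proof builds variable-length zero-error codes from a rigidity property of idempotent matrices over
finite fields. We also prove that every real algebraic number $r$ of degree $d$ with $r\geq 10^6\cdot 3^d$
is the Shannon capacity of a finite connected graph, however large the coefficients of its minimal
polynomial are. Which rational numbers between $2$ and $270$ are capacities is left open.
\end{abstract}

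\section{Introduction}\label{section:introduction}

The Shannon capacity $\Theta(\Gr{G})$ of a graph $\Gr{G}$ is the effective alphabet size for zero-error
communication over a channel with confusion graph $\Gr{G}$ \cite{Shannon56}. It equals $1$ for complete
graphs and is at least $2$ for all other graphs. Lov\'{a}sz showed that it can be irrational, by proving
that the pentagon has capacity $\sqrt{5}$ \cite{Lovasz79}. Since few capacities are known exactly, it is
hard to say which real numbers occur.

Lavi and Sason asked whether a rational number that is not an integer can occur
\cite[Section~8, Question~1]{LaviS26}. They observed that such a capacity cannot be attained at a finite
block length. Chen, Chen, Liang, Mao, and Zuoning \cite{ChenCLMZ26} gave a positive answer. For each
$q\geq 2$, they exhibit a graph of capacity $\frac{2q+1}{q}+\binom{2q}{q-1}$
\cite[Proposition~13.1]{ChenCLMZ26}. For fixed positive integers $b$ and $j$, they also realize
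$(m/b)^{1/j}$ for every sufficiently large integer $m$, and they consider further algebraic values in
\cite[Section~21]{ChenCLMZ26}. In the first statement the capacity grows with the denominator, and in the
second the threshold may depend on it. In another direction, Buys, Polak, and Zuiddam \cite{BuysPZ25},
extending a theorem of Bohman \cite{Bohman05}, proved that the fraction graph with parameter $r$ has
capacity $r-o(1)$ as $r\to\infty$. Their result applies to all denominators, but it does not give exact
values.

This paper obtains exact values for all denominators above one fixed threshold. To the best of our
knowledge, no bounded interval was previously known to contain infinitely many exactly determined
capacities. The usual method pairs a graph with its complement, and it cannot provide them: if $\Gr{G}$
has $n$ vertices, then $\Theta(\Gr{G}+\CGr{G})\geq 2\sqrt{n}$ \cite{Alon98}, so a bound on the capacity
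leaves only finitely many graphs.

We instead use the strict superadditivity of the capacity \cite{Haemers79,Alon98}, with a single auxiliary
graph that serves infinitely many graphs. Auxiliary graphs that raise a code size or a capacity toward an
upper bound are studied in \cite{Acin17} and \cite[Sections~25--27]{ChenCLMZ26}. Here the auxiliary graph
has to be fixed in advance, and the upper bound has to be met exactly. Our codes achieve this by a process
that resembles long division in base $3$. A fractional remainder is passed to longer and longer words, and
its weight shrinks by a factor of $3$ at each step. The mean number of uses of the auxiliary channel is
therefore bounded independently of the denominator. Zuiddam's duality theorem \cite{Zuiddam19} turns this
bound into an exact formula.

The paper is organized as follows.
\begin{itemize}
\item Section~\ref{section:preliminaries} fixes notation and states the known results that are used.
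\item Section~\ref{section:rigid} defines rigid graphs, and constructs them from $3\times 3$ idempotent
matrices over finite fields.
\item Section~\ref{section:kneser} constructs the codes, and derives an inequality between a rigid graph
and the complements of Kneser graphs (Theorem~\ref{theorem:inequality}).
\item Section~\ref{section:rational} proves the main result: every rational number $r\geq 270$ is the
Shannon capacity of a connected graph (Theorem~\ref{theorem:rational}).
\item Section~\ref{section:algebraic} treats polynomials in graphs with rational coefficients. It proves
that every real algebraic number $r\geq 10^6\cdot 3^d$ of degree $d$ is the Shannon capacity of a connected
graph (Theorem~\ref{theorem:algebraic}). This threshold depends on the degree, but not on the height.
\item Section~\ref{section:outlook} lists what remains open, including the rational numbers below $270$.
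\end{itemize}

\section{Preliminaries}\label{section:preliminaries}

\subsection{Basic definitions and graph families}

All graphs are finite, simple, and undirected, and $[n]\triangleq\{1,\ldots,n\}$. Two vertices are called
{\em separated} if they are distinct and nonadjacent. The complement, independence number, clique number,
and fractional independence number of $\Gr{G}$ are denoted by $\CGr{G}$, $\alpha(\Gr{G})$,
$\omega(\Gr{G})$, and $\af(\Gr{G})$.

\begin{definition}[Graph operations]
The disjoint union of $\Gr{G}$ and $\Gr{H}$ is denoted by $\Gr{G}+\Gr{H}$, and the disjoint union of $N$
copies of $\Gr{G}$ by $N\Gr{G}$. The join $\Gr{G}\vee\Gr{H}$ is obtained from $\Gr{G}+\Gr{H}$ by adding all
edges between the two parts. The strong product $\Gr{G}\boxtimes\Gr{H}$ has vertex set
$\V{\Gr{G}}\times\V{\Gr{H}}$, where two pairs are separated if and only if they are separated in some
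coordinate. The $k$-fold strong power is $\Gr{G}^k$, and $\Gr{G}^0$ is the one-vertex graph $\Gr{K}_1$.
\end{definition}

\begin{definition}[Shannon capacity]
The Shannon capacity of $\Gr{G}$ is
$\Theta(\Gr{G})\triangleq\sup_{k\in\N}\alpha(\Gr{G}^k)^{1/k}$.
\end{definition}

\begin{definition}[Complements of Kneser graphs]
For $n\geq 2k$, the vertices of $\CK{n}{k}$ are the $k$-subsets of $[n]$, and two of them are separated if
and only if they are disjoint.
\end{definition}

\begin{theorem}\label{theorem:fractional}
\cite[Chapter~3]{ScheinermanU13} If $\Gr{G}$ is vertex-transitive, then
$\af(\Gr{G})=|\V{\Gr{G}}|/\omega(\Gr{G})$. Furthermore,
\begin{align}
\alpha\bigl(\CK{n}{k}\bigr)=\Bigl\lfloor\frac{n}{k}\Bigr\rfloor,\qquad
\af\bigl(\CK{n}{k}\bigr)=\frac{n}{k}.
\end{align}
\end{theorem}

\subsection{The asymptotic spectrum of graphs}

\begin{definition}[Asymptotic spectrum]
The asymptotic spectrum $\X$ is the set of nonnegative graph invariants $f$ such that $f(\Gr{K}_1)=1$,
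\begin{align}
f(\Gr{G}+\Gr{H})=f(\Gr{G})+f(\Gr{H}),\qquad f(\Gr{G}\boxtimes\Gr{H})=f(\Gr{G})\,f(\Gr{H}),
\end{align}
and $f(\Gr{G})\leq f(\Gr{H})$ whenever some map $\V{\Gr{G}}\to\V{\Gr{H}}$ takes separated pairs to
separated pairs. The last condition applies, in particular, if $\Gr{G}$ is an induced subgraph of $\Gr{H}$.
\end{definition}

\begin{theorem}\label{theorem:duality}
\cite{Zuiddam19} For every graph $\Gr{G}$,
\begin{align}
\Theta(\Gr{G})=\min_{f\in\X}f(\Gr{G}).
\end{align}
Moreover, $\alpha(\Gr{G})\leq f(\Gr{G})\leq\af(\Gr{G})$ for every $f\in\X$
(see also \cite[Theorem~2.1]{BoerBZ24}).
\end{theorem}

A square matrix indexed by $\V{\Gr{G}}$ {\em fits} $\Gr{G}$ if its diagonal entries are nonzero and its
entries at separated pairs are zero. The next theorem refers to the fractional version
\cite{Blasiak13,BukhC19} of the rank bound of Haemers \cite{Haemers79}.

\begin{theorem}\label{theorem:haemers}
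\cite{BukhC19,Zuiddam19} For every prime $p$, the fractional Haemers bound $h_p$ over $\F_p$ belongs to
$\X$. It satisfies $h_p(\Gr{G})\leq\operatorname{rank}\mathbf{M}$ for every matrix $\mathbf{M}$ over $\F_p$
that fits $\Gr{G}$.
\end{theorem}

\begin{theorem}\label{theorem:vrana}
\cite{Vrana21} The following hold.
\begin{enumerate}
\item $f(\Gr{G}\vee\Gr{H})=\max\{f(\Gr{G}),f(\Gr{H})\}$ for all $f\in\X$ and all graphs $\Gr{G},\Gr{H}$.
\item For all $f_0,f_1\in\X$ and $\tau\in[0,1]$, there exists $f\in\X$ such that
$f(\Gr{G})\leq f_0(\Gr{G})^{1-\tau}f_1(\Gr{G})^{\tau}$ for every graph $\Gr{G}$.
\end{enumerate}
\end{theorem}

The first item is Proposition~4.3 of \cite{Vrana21}. The second follows from Theorems~1.1 and~1.2 there,
by taking a convex combination of the logarithmic probabilistic refinements of $f_0$ and $f_1$. (The
numbering is that of the arXiv version.)

\section{Rigid graphs}\label{section:rigid}

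This section introduces the auxiliary graphs. We write $\delta_v$ for the unit vector of a vertex $v$, and
$\delta_F\triangleq\sum_{v\in F}\delta_v$ for a set $F$ of vertices.

\begin{definition}[Frames and rigid graphs]\label{definition:rigid}
A {\em frame} of a graph $\Gr{Z}$ is an independent set of size $3$. The graph is {\em rigid} if the
vectors $\delta_F$ of its frames span $\Q^{\V{\Gr{Z}}}$. Equivalently, the only function
$\mu\colon\V{\Gr{Z}}\to\Q$ that sums to zero on every frame is $\mu=0$.

Let $\Gr{Z}$ be a rigid graph on $m$ vertices. A positive integer $D$ is a {\em modulus} of $\Gr{Z}$ if
there are $m$ frames $F_1,\ldots,F_m$ such that each $D\delta_v$ is an integer combination of
$\delta_{F_1},\ldots,\delta_{F_m}$.
\end{definition}

Every rigid graph has a modulus: choose a basis among the vectors $\delta_F$, and clear denominators.

\begin{definition}
For a prime $p$, the vertices of $\Gr{Z}_p$ are the $3\times 3$ idempotent matrices of rank one over
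$\F_p$. Two vertices $E,E'$ are separated if and only if $EE'=E'E=0$.
\end{definition}

Each vertex is a product $u\varphi$ of a column vector $u$ and a row vector $\varphi$ with $\varphi u=1$.
There are $p^2(p^2+p+1)$ vertices, so $\Gr{Z}_2$ has $28$ and $\Gr{Z}_3$ has $117$. The frames correspond
to the decompositions of $\F_p^3$ into a direct sum of three lines. Conjugations and the transposition are
automorphisms of $\Gr{Z}_p$.

\begin{lemma}\label{lemma:Zp}
For every prime $p$, the graph $\Gr{Z}_p$ is rigid, and it is fitted by a matrix of rank at most $3$ over
$\F_p$. In particular, $h_p(\Gr{Z}_p)=\alpha(\Gr{Z}_p)=3$.
\end{lemma}

\begin{proof}
Fix a factorization $E=u_E\varphi_E$ of each vertex. The matrix $(\varphi_Eu_{E'})_{E,E'}$ fits $\Gr{Z}_p$
and has rank at most $3$. Since $\Gr{Z}_p$ has a frame, Theorems~\ref{theorem:duality}
and~\ref{theorem:haemers} give $h_p(\Gr{Z}_p)=\alpha(\Gr{Z}_p)=3$.

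To prove rigidity, define the vertices
\begin{align*}
E_1(a,t)&=(1,0,0)^{\mathrm T}\,(1,-a,t),\\
E_2(a,b)&=(a,1,0)^{\mathrm T}\,(0,1,-b),\\
E_3(b,c)&=(c,b,1)^{\mathrm T}\,(0,0,1).
\end{align*}
Direct multiplication shows that, for all $a,b,c\in\F_p$, the set
\begin{align}\label{eq:frames}
F(a,b,c)=\bigl\{E_1(a,ab-c),\;E_2(a,b),\;E_3(b,c)\bigr\}
\end{align}
is a frame. Let $\mu$ sum to zero on every frame, and let $\psi$ be a nontrivial additive character of
$\F_p$. Put
\begin{align*}
U(a)=\sum_{t\in\F_p}\psi(-t)\,\mu(E_1(a,t)),\qquad W(b)=\sum_{c\in\F_p}\psi(c)\,\mu(E_3(b,c)).
\end{align*}
Multiply the equation for the frame \eqref{eq:frames} by $\psi(c)$, and sum over $c$. The term with $E_2$
cancels, which leaves
\begin{align}\label{eq:fourier}
\psi(ab)\,U(a)+W(b)=0,\qquad a,b\in\F_p.
\end{align}
Taking $(a,b)=(0,0),(1,0),(0,1)$ gives $U(1)=-W(0)$ and $W(1)=W(0)$. Taking $(a,b)=(1,1)$ then gives
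$(1-\psi(1))\,W(0)=0$, so $W(0)=0$. This holds for every nontrivial $\psi$, and hence $\mu(E_3(0,c))$ does
not depend on $c$.

Call two distinct vertices {\em linked} if they have the form $u\varphi,\,u'\varphi$ or the form
$u\varphi,\,u\varphi'$. In the first case, take the basis that consists of $u'-u$, a second vector of
$\ker\varphi$, and $u$. In this basis the two vertices are $E_3(0,0)$ and $E_3(0,1)$. The second case is
the transpose of the first. Thus every linked pair is the image of $\{E_3(0,0),E_3(0,1)\}$ under an
automorphism, and $\mu$ takes equal values on it.

Any two vertices $u\varphi$ and $u'\varphi'$ are joined by a chain of linked pairs. If $u$ and $u'$ are
proportional, this follows by rescaling. Otherwise, choose a row vector $\chi$ with $\chi u=\chi u'=1$, and
use the chain $u\varphi,\,u\chi,\,u'\chi,\,u'\varphi'$, omitting repetitions. Therefore $\mu$ is constant,
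and its sum on a frame shows that $\mu=0$.
\end{proof}

\begin{lemma}\label{lemma:modulus}
The graph $\Gr{Z}_2$ has modulus $6$.
\end{lemma}

\begin{proof}
The space $\F_2^3$ has $168/6=28$ unordered bases, so $\Gr{Z}_2$ has exactly $28$ frames. Let $\Lambda$ be
the integer span of their vectors. The frames in \eqref{eq:frames} satisfy
\begin{align}
\sum_{a,b,c\in\F_2}(-1)^{ab+b+c}\,\delta_{F(a,b,c)}=2\delta_{E_3(0,0)}-2\delta_{E_3(0,1)}.
\end{align}
Indeed, the coefficient of $E_1(a,t)$ is $\sum_b(-1)^{t+b}=0$, that of $E_2(a,b)$ vanishes on summing over
$c$, and that of $E_3(b,c)$ is $(-1)^{b+c}\sum_a(-1)^{ab}$. By the last two paragraphs of the previous
proof, $2(\delta_E-\delta_{E'})\in\Lambda$ for all vertices $E,E'$. If $F=\{E,E',E''\}$ is a frame, then
\begin{align*}
6\delta_E=2\delta_F+2(\delta_E-\delta_{E'})+2(\delta_E-\delta_{E''})\in\Lambda.
\end{align*}
Every vertex lies in a frame, which completes the proof.
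\end{proof}

The next graph is needed only in Section~\ref{section:algebraic}.

\begin{lemma}\label{lemma:Z23}
Let $\Gr{Z}_{2,3}$ be the graph on the $3276$ vertices $\V{\Gr{Z}_2}\times\V{\Gr{Z}_3}$ in which two pairs
are separated if and only if they are separated in both coordinates. Then $\Gr{Z}_{2,3}$ is rigid, and
$h_2(\Gr{Z}_{2,3})=h_3(\Gr{Z}_{2,3})=3$.
\end{lemma}

\begin{proof}
The graph has a frame, and both projections preserve separation. The values of $h_2$ and $h_3$ thus follow
from Lemma~\ref{lemma:Zp}.

Let $\mu$ sum to zero on every frame, and let $F,F'$ be frames of $\Gr{Z}_2,\Gr{Z}_3$. Each of the six
transversals of the $3\times 3$ array $F\times F'$ is a frame, so the total of $\mu$ on the array is zero.
Hence the function $E\mapsto\sum_{E'\in F'}\mu(E,E')$ sums to zero on every frame of $\Gr{Z}_2$, and it
vanishes by rigidity. All row sums of the array are therefore zero, and so are all column sums, by
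symmetry. In such an array, the four entries outside the row and column of $(E,E')$ add up to $\mu(E,E')$.
Adding the equations of the two transversals through $(E,E')$ gives $3\mu(E,E')=0$. Every vertex lies in
some array $F\times F'$, so $\mu=0$.
\end{proof}

Rigidity enters the construction through the following rounding lemma. Congruences between vectors are
understood entrywise.

\begin{lemma}\label{lemma:rounding}
Let $\Gr{Z}$ be a rigid graph with $m$ vertices and modulus $D$, and let $q\in\N$. Let
$x\in\frac1q\Z^{\V{\Gr{Z}}}$, and let $T\geq m-1$ satisfy $T\equiv\frac13\sum_vx_v\pmod 1$. Then there are
nonnegative weights $y_F\in\frac{1}{Dq}\Z$ on the frames such that
\begin{align}
\sum_Fy_F=T,\qquad \sum_Fy_F\,\delta_F\equiv x\pmod 1.
\end{align}
\end{lemma}

\begin{proof}
Write $x=\sum_{i=1}^mc_i\,\delta_{F_i}$ with $c_i\in\frac{1}{Dq}\Z$. Adding all entries gives
$\sum_ic_i=\frac13\sum_vx_v$. Assign to $F_i$ the fractional part of $c_i$. The total weight $T_0$ is
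smaller than $m$ and congruent to $T$, so $T-T_0$ is a nonnegative integer. Add it to the weight of $F_1$.
\end{proof}

\begin{remark}\label{remark:gleason}
Lemma~\ref{lemma:Zp} is a finite-field counterpart of Gleason's theorem on frame functions
\cite{Gleason57}. It implies that no set of vertices meets every frame exactly once; Kochen--Specker
theorems of this kind for idempotent matrices are studied in \cite{BenZviMR17}. The positive
characteristic matters. Suppose that a graph with a frame $\{v_1,v_2,v_3\}$ has unit vectors
$u_v\in\R^3$ that are orthogonal at separated pairs. Then
$\mu(v)=\langle u_v,u_{v_1}\rangle^2-\langle u_v,u_{v_2}\rangle^2$ is a nonzero real function that sums to
zero on every frame, so the graph is not rigid.
\end{remark}

\section{An inequality for the complements of Kneser graphs}\label{section:kneser}

Throughout this section, $\Gr{Z}$ is a rigid graph with $m$ vertices and modulus $D$. We fix one frame, and
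denote its vertices by $\zero,\one,\two$. The word that consists of $j$ copies of $\zero$ is denoted by
$\zero^j$.

\subsection{Variable-length codes}

\begin{definition}[Codes]
A {\em word} is a finite, possibly empty, sequence $w$ of vertices of $\Gr{Z}$; its length is $|w|$. Two
words are {\em separated} if they have separated letters at some position that exists in both. A
{\em code} is a finite set $\mathcal{C}$ of pairwise separated words. It is {\em complete} if
$\sum_{w\in\mathcal{C}}3^{-|w|}=1$, and its {\em mean length} is $\sum_{w\in\mathcal{C}}|w|\,3^{-|w|}$.
\end{definition}

The next lemma is a Kraft-type inequality. Variable-length codes were used for lower bounds on the Shannon
capacity in \cite{CharpenayT20}.

\begin{lemma}\label{lemma:kraft}
Let $n\geq 2k$, let $\mathcal{C}_1,\ldots,\mathcal{C}_n$ be codes, and define the {\em load} of a word $w$ by
\begin{align}\label{eq:load}
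\lambda(w)\triangleq\frac1k\,\bigl|\{i\in[n]:w\in\mathcal{C}_i\}\bigr|.
\end{align}
Then, for every $f\in\X$,
\begin{align}\label{eq:kraft}
f\bigl(\CK{n}{k}\bigr)\geq\sum_w\lfloor\lambda(w)\rfloor\,f(\Gr{Z})^{-|w|}.
\end{align}
\end{lemma}

\begin{proof}
For each $w$, choose $\lfloor\lambda(w)\rfloor$ disjoint $k$-subsets $S$ of $\{i:w\in\mathcal{C}_i\}$, and
form the pairs $(S,w)$. If two distinct pairs $(S,w)$ and $(S',w')$ have a common point $i\in S\cap S'$,
then $w\neq w'$ and both words lie in $\mathcal{C}_i$. Thus any two distinct pairs have disjoint sets or
separated words.

Let $L$ be at least the length of every word in the codes. For each pair $(S,w)$, take the vertices of
$\CK{n}{k}\boxtimes\Gr{Z}^L$ that begin with $S$ followed by $w$. They induce a copy of $\Gr{Z}^{L-|w|}$.
These copies are disjoint, and there are no edges between them. Consequently,
\begin{align*}
\sum_w\lfloor\lambda(w)\rfloor\,f(\Gr{Z})^{L-|w|}\leq f\bigl(\CK{n}{k}\bigr)\,f(\Gr{Z})^L,
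\end{align*}
and division by $f(\Gr{Z})^L$ gives \eqref{eq:kraft}.
\end{proof}

\subsection{Carrying the fractional part}

To make \eqref{eq:kraft} tight, we need complete codes whose loads are integers. The next lemma achieves
this for all but two words, which can be taken arbitrarily long. Its bound on the mean length depends
neither on $n/k$ nor on the length of these two words.

\begin{lemma}\label{lemma:carry}
Let $a,q\in\N$ satisfy $a\geq 3mq$, and set $n=Da$ and $k=Dq$. For every even $J\geq 2$, there are complete
codes $\mathcal{C}_1,\ldots,\mathcal{C}_n$ whose loads \eqref{eq:load} satisfy the following:
\begin{enumerate}
\item $\lambda(w)$ is an integer for every word other than $\zero^J$ and $\zero^J\one$;
\item $\displaystyle\sum_w\lambda(w)\,|w|\,3^{-|w|}\leq\frac{13m+5}{2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\theta\in[0,1)$ be the fractional part of $a/q$, and define numbers $t_j\in\frac1q\Z$ by
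\begin{align}\label{eq:carry}
t_1=0,\qquad t_{j+1}=3t_j+6\theta.
\end{align}
We divide the $n$ codes into four groups. A group of $kT$ codes is said to have {\em mass} $T$, and the
four masses are
\begin{align}
m+\theta,\qquad m,\qquad m,\qquad \lfloor a/q\rfloor-3m.
\end{align}
They add up to $a/q=n/k$. Each code in the fourth group consists of the empty word alone. This group has
mean length zero, and it contributes an integer load.

In each of the other groups, all codes have a common form with several {\em slots}. Each slot can be filled
in several ways, independently of the other slots. Suppose that, for each slot, we put nonnegative weights
on the ways of filling it, and that these weights are multiples of $1/k$ whose sum is the mass of the
group. We then use a filling of weight $y$ in exactly $ky$ codes of the group. It is therefore enough to
specify the weights slot by slot. We regard loads as formal sums of words, and write $[w]$ for the word $w$
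in such a sum.

\medskip\noindent{\em The first group.}
Each code contains $\zero^J$, and it has one slot for each word $u=\zero^{j-1}c$ with $j\in[J]$ and
$c\in\{\one,\two\}$. This slot is filled either with the single word $u$, or with the three words $uv$,
$v\in F$, for a frame $F$. The words $u$ together with $\zero^J$ form a complete code of mean length
$\sum_{j=0}^{J-1}3^{-j}\leq\frac32$. Hence every filling gives a complete code of mean length at most
$\frac52$.

For $u=\zero^{j-1}\one$, give the single word $u$ the weight $\rho_j\in[0,1)$ with
$\rho_j\equiv-t_j\pmod 1$. Distribute the remaining mass over the frames by Lemma~\ref{lemma:rounding}, with
\begin{align*}
T=m+\theta-\rho_j,\qquad x=3(\theta+t_j)\,\delta_{\one}.
\end{align*}
For $u=\zero^{j-1}\two$, use frames only, and apply Lemma~\ref{lemma:rounding} with $T=m+\theta$ and
$x=3\theta\,\delta_{\one}$. In both cases the hypotheses of that lemma hold. Modulo $1$, the load of the
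first group is
\begin{align}\label{eq:first}
\theta\,[\zero^J]+\sum_{j=1}^J\Bigl(-t_j\,[\zero^{j-1}\one]+3(\theta+t_j)\,[\zero^{j-1}\one\one]
+3\theta\,[\zero^{j-1}\two\one]\Bigr).
\end{align}

\medskip\noindent{\em The second and third groups.}
For $j\in[J]$ and a frame $F$, let $\mathcal{B}_j(F)$ consist of the eight words of length $j+1$ obtained
by putting the prefix $\zero^{j-1}$ before
\begin{align}\label{eq:block}
v\one\;\;(v\in F),\qquad \zero\two,\quad\one\two,\quad\two\two,\qquad\one\zero,\quad\two\zero.
\end{align}
Two words in \eqref{eq:block} are separated by their second letters if these differ, and by their first
letters otherwise. Each of them is also separated from $\zero\zero$. Thus $\mathcal{B}_j(F)$ is a code, and
its words are separated from every word that begins with $\zero^{j+1}$. The codes of the second and third
groups have the respective forms
\begin{align}
\{\zero^J\}\cup\bigcup_{j\in[J],\;j\text{ odd}}\mathcal{B}_j(F^{(j)}),\qquad
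\{\one,\two,\zero^{J+1}\}\cup\bigcup_{j\in[J],\;j\text{ even}}\mathcal{B}_j(F^{(j)}),
\end{align}
where the frames $F^{(j)}$ fill the slots. These codes are complete, because
$8\cdot 3^{-j-1}=3^{-(j-1)}-3^{-(j+1)}$ and the sums telescope. A code of the second group has mean length
at most $2(1+\frac19+\frac1{81}+\cdots)=\frac94$. A code of the third group is obtained by putting $\zero$
before every word of a code of the previous form, and adding the words $\one$ and $\two$. Its mean length
is therefore at most $1+\frac13\cdot\frac94=\frac74$.

Choose the weights in the $j$th slot by Lemma~\ref{lemma:rounding}, with
\begin{align*}
T=m,\qquad x=t_{j+1}\,\delta_{\zero}-3(\theta+t_j)\,\delta_{\one}-3\theta\,\delta_{\two}.
\end{align*}
The entries of $x$ sum to zero by \eqref{eq:carry}, so the lemma applies. The words that do not depend on
the filling each contribute the integer $m$. Modulo $1$, the combined load of the two groups is
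\begin{align}\label{eq:second}
\sum_{j=1}^J\Bigl(t_{j+1}\,[\zero^{j}\one]-3(\theta+t_j)\,[\zero^{j-1}\one\one]
-3\theta\,[\zero^{j-1}\two\one]\Bigr).
\end{align}

\medskip\noindent{\em The total load.}
Since $t_1=0$, the sum of \eqref{eq:first} and \eqref{eq:second} telescopes to
$\theta\,[\zero^J]+t_{J+1}\,[\zero^J\one]$. This proves the first item. The sum in the second item is
$1/k$ times the sum of the mean lengths of all the codes, so it is at most
\[
\tfrac52(m+1)+\tfrac94m+\tfrac74m=\tfrac12(13m+5).\qedhere
\]
\end{proof}

\begin{example}
If $\theta=\frac17$, then the remainders $t_j$ modulo $1$ are $0,\frac67,\frac37,\frac17,\frac27,\frac57$,
repeated periodically. All weights remain multiples of $\frac{1}{7D}$ however large $J$ is. This is why one
finite graph $\CK{n}{k}$ serves all values of $J$.
\end{example}

\subsection{The inequality}

\begin{theorem}\label{theorem:inequality}
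Let $\Gr{Z}$ be a rigid graph with $m$ vertices and modulus $D$, and let $a,q\in\N$ satisfy $a\geq 3mq$.
Then every $f\in\X$ satisfies $f(\Gr{Z})\geq 3$ and
\begin{align}\label{eq:inequality}
\frac aq-\frac{13m+5}{6}\,\bigl(f(\Gr{Z})-3\bigr)\;\leq\;f\bigl(\CK{Da}{Dq}\bigr)\;\leq\;\frac aq.
\end{align}
\end{theorem}

\begin{proof}
Put $z=f(\Gr{Z})$. The inequality $z\geq 3$ and the upper bound in \eqref{eq:inequality} follow from
Theorems~\ref{theorem:fractional} and~\ref{theorem:duality}.

Take the codes of Lemma~\ref{lemma:carry}. They are complete, so $\sum_w\lambda(w)3^{-|w|}=a/q$. The first
item of that lemma gives
\begin{align}\label{eq:floor}
\sum_w\lfloor\lambda(w)\rfloor\,3^{-|w|}\geq\frac aq-2\cdot 3^{-J}.
\end{align}
For an integer $\ell\geq 0$, the convex function $z\mapsto z^{-\ell}$ lies above its tangent at $3$, that is,
\begin{align}\label{eq:tangent}
z^{-\ell}\geq 3^{-\ell}-\frac{z-3}{3}\,\ell\,3^{-\ell}.
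\end{align}
By \eqref{eq:kraft}, \eqref{eq:floor}, \eqref{eq:tangent}, and the second item of Lemma~\ref{lemma:carry},
\begin{align*}
f\bigl(\CK{Da}{Dq}\bigr)
&\geq\sum_w\lfloor\lambda(w)\rfloor\,3^{-|w|}-\frac{z-3}{3}\sum_w\lambda(w)\,|w|\,3^{-|w|}\\
&\geq\frac aq-2\cdot 3^{-J}-\frac{13m+5}{6}\,(z-3).
\end{align*}
Letting $J\to\infty$ completes the proof.
\end{proof}

\section{Rational Shannon capacities}\label{section:rational}

The coefficient of $f(\Gr{Z})-3$ in \eqref{eq:inequality} does not depend on $a$ or $q$. A fixed number of
copies of $\Gr{Z}$ therefore compensates for the loss in all these Kneser complements.

\begin{theorem}\label{theorem:formula}
For all $a,q\in\N$ with $a\geq 84q$,
\begin{align}\label{eq:formula}
\Theta\bigl(\CK{6a}{6q}+62\,\Gr{Z}_2\bigr)=\frac aq+186.
\end{align}
\end{theorem}

\begin{proof}
By Lemmas~\ref{lemma:Zp} and~\ref{lemma:modulus}, Theorem~\ref{theorem:inequality} applies to $\Gr{Z}_2$
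with $m=28$ and $D=6$. Here $\frac{13m+5}{6}=61.5\leq 62$. Hence, for every $f\in\X$,
\begin{align*}
f\bigl(\CK{6a}{6q}+62\,\Gr{Z}_2\bigr)\geq\frac aq-62\bigl(f(\Gr{Z}_2)-3\bigr)+62f(\Gr{Z}_2)=\frac aq+186.
\end{align*}
Equality holds for $f=h_2$, since $h_2(\Gr{Z}_2)=3$ and $h_2\bigl(\CK{6a}{6q}\bigr)\leq a/q$. The result
follows from Theorem~\ref{theorem:duality}.
\end{proof}

Since $\Theta(62\,\Gr{Z}_2)=186$, formula \eqref{eq:formula} says that, in this disjoint union, the Kneser
complement contributes exactly its fractional independence number. The main result follows.

\begin{theorem}\label{theorem:rational}
For every rational number $r\geq 270$, there is a connected graph $\Gr{G}$ with $\Theta(\Gr{G})=r$ and
$\alpha(\Gr{G})=\lfloor r\rfloor$.
\end{theorem}

\begin{proof}
Write $r-186=a/q$ with $a,q\in\N$, so that $a\geq 84q$. Let
\begin{align}
\Gr{G}=\bigl(\CK{6a}{6q}+62\,\Gr{Z}_2\bigr)\vee\Gr{K}_1.
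\end{align}
This graph is connected. The added vertex is adjacent to all others, so it can be replaced in every
codeword by a fixed old vertex without destroying any separation. It thus changes neither the capacity nor
the independence number. Theorem~\ref{theorem:formula} gives $\Theta(\Gr{G})=r$, while
Theorem~\ref{theorem:fractional} and Lemma~\ref{lemma:Zp} give
$\alpha(\Gr{G})=\lfloor a/q\rfloor+186=\lfloor r\rfloor$.
\end{proof}

\begin{corollary}
For every integer $\ell\geq 270$, there are infinitely many connected graphs with independence number
$\ell$ whose capacities are pairwise distinct and are not attained at any finite strong power.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{theorem:rational} to the rational numbers $r\in(\ell,\ell+1)$. As noted in
\cite[Section~8]{LaviS26}, no positive power of such a number is an integer, so
$\alpha(\Gr{G}^k)\neq r^k$ for all $k\in\N$.
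\end{proof}

\section{Polynomials in graphs and algebraic Shannon capacities}\label{section:algebraic}

Polynomials in graphs, as considered in \cite[Section~3]{LaviS26}, have nonnegative integer coefficients.
Theorem~\ref{theorem:inequality} makes it possible to use all sufficiently large rational coefficients, at
the price of an additive constant that does not depend on them.

In this section, $\Gr{Z}=\Gr{Z}_{2,3}$, the integer $D$ is a modulus of $\Gr{Z}$, and $M\triangleq 10^4$.
For a rational number $c=a/q\geq M$ in lowest terms, let $\Gr{Q}_c\triangleq\CK{Da}{Dq}$. With $m=3276$,
both $3m$ and $\frac{13m+5}{6}$ are smaller than $M$. Theorem~\ref{theorem:inequality} therefore gives
\begin{align}\label{eq:Qc}
c-M\bigl(f(\Gr{Z})-3\bigr)\leq f(\Gr{Q}_c)\leq c,\qquad f\in\X.
\end{align}

\begin{lemma}\label{lemma:polynomial}
Let $(\Gr{W}_j)$ be a finite family of graphs, let $c_j\geq M$ be rational numbers, and let $N$ be an
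integer with $N\geq M\sum_j\af(\Gr{W}_j)$. Then, for every $f\in\X$,
\begin{align}
f\Bigl(N\Gr{Z}+\sum_j\Gr{Q}_{c_j}\boxtimes\Gr{W}_j\Bigr)\geq 3N+\sum_jc_j\,f(\Gr{W}_j),
\end{align}
with equality if $f(\Gr{Z})=3$.
\end{lemma}

\begin{proof}
By \eqref{eq:Qc}, the left-hand side minus the right-hand side is at least
$\bigl(f(\Gr{Z})-3\bigr)\bigl(N-M\sum_jf(\Gr{W}_j)\bigr)$, which is nonnegative by
Theorem~\ref{theorem:duality}. If $f(\Gr{Z})=3$, then \eqref{eq:Qc} gives $f(\Gr{Q}_{c_j})=c_j$ for all $j$.
\end{proof}

Next, we need a graph that can play the role of a real variable. We use the graph of the root system
$E_7$, which is a symplectic graph on $63$ vertices. Its rank properties are known
\cite{Peeters96,LeungMMOR12}, and we include the short verification.

The roots of $E_7$ are the vectors $\mathbf{e}_i-\mathbf{e}_j\in\R^8$ with $i\neq j$, together with the
vectors in $\{\pm\frac12\}^8$ whose entries sum to zero. They span a space of dimension $7$, and they form
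$63$ antipodal pairs. Choose one root from each pair. Their Gram matrix $\mathbf{R}$ has diagonal entries
$2$, and its other entries are $0$ or $\pm1$. Let $\Gr{P}$ be the graph on these roots in which distinct
roots are adjacent if and only if they are not orthogonal.

\begin{lemma}\label{lemma:E7}
The following hold.
\begin{enumerate}
\item For every $f\in\X$, both $f(\Gr{P})$ and $f(\CGr{P})$ lie in $[7,9]$, and
$f(\Gr{P})f(\CGr{P})\geq 63$.
\item For every $x\in[7,9]$, there is $f\in\X$ with $f(\Gr{P})=x$, $f(\CGr{P})=63/x$, and $f(\Gr{Z})=3$.
\end{enumerate}
\end{lemma}

\begin{proof}
The Weyl group is transitive on the roots, so $\Gr{P}$ is vertex-transitive. Up to signs, the roots
$\mathbf{e}_1-\mathbf{e}_j$, $2\leq j\leq 8$, form a clique of size $7$. The seven nonconstant rows of a
normalized Hadamard matrix of order $8$, divided by $2$, form an independent set of size $7$. By
Theorems~\ref{theorem:fractional} and~\ref{theorem:duality}, both values lie in $[7,9]$. The diagonal of
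$\Gr{P}\boxtimes\CGr{P}$ is an independent set of size $63$, which proves the first item.

The matrix $\mathbf{R}$ fits $\Gr{P}$ over $\F_3$, so $h_3(\Gr{P})\leq 7$. Over $\F_2$, the matrix
$\mathbf{R}$ is alternating and has rank at most $7$, hence at most $6$. Adding the all-ones matrix to it
gives a matrix that fits $\CGr{P}$, so $h_2(\CGr{P})\leq 7$. Write $x=9^{1-\tau}7^{\tau}$, and apply
Theorem~\ref{theorem:vrana} with $f_0=h_2$ and $f_1=h_3$. Together with Lemma~\ref{lemma:Z23}, it gives
$f\in\X$ with
\begin{align*}
f(\Gr{P})\leq x,\qquad f(\CGr{P})\leq 7^{1-\tau}9^{\tau}=\frac{63}{x},\qquad f(\Gr{Z})\leq 3.
\end{align*}
All three are equalities, by the first item and because $f(\Gr{Z})\geq 3$.
\end{proof}

For $e\in\N$, let $\mathcal{L}_e$ be the real vector space of Laurent polynomials
\begin{align}\label{eq:laurent}
A(x)=\sum_{j=0}^{e+1}c_j\,x^j+\sum_{j=1}^{e}c_{-j}\Bigl(\frac{63}{x}\Bigr)^{j}.
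\end{align}
Call $A$ {\em admissible} if all the coefficients $c_{-e},\ldots,c_{e+1}$ are rational and larger than $M$.

\begin{lemma}\label{lemma:minmax}
Let $e\in\N$, and let $A,B\in\mathcal{L}_e$ be admissible. There is a connected graph $\Gr{G}$ with
\begin{align}\label{eq:minmax}
\Theta(\Gr{G})=54M\cdot 9^e+\min_{7\leq x\leq 9}\max\{A(x),B(x)\}.
\end{align}
\end{lemma}

\begin{proof}
For $-e\leq j\leq e+1$, let $\Gr{W}_j=\Gr{P}^j$ if $j\geq 0$, and $\Gr{W}_j=\CGr{P}^{\,|j|}$ if $j<0$. By
Theorem~\ref{theorem:duality}'s bound $f\leq\af$ and the multiplicativity of $\af$, which is itself an
element of $\X$ \cite{Zuiddam19}, we have $f(\Gr{W}_j)\leq\af(\Gr{W}_j)\leq 9^{|j|}$. Moreover,
$\sum_j9^{|j|}\leq 2\cdot 9^{e+1}$. Put $N=2M\cdot 9^{e+1}$, so that $3N=54M\cdot 9^e$. With the
coefficients of $A$ in \eqref{eq:laurent}, define
\begin{align*}
\Gr{G}_A=N\Gr{Z}+\sum_{j=-e}^{e+1}\Gr{Q}_{c_j}\boxtimes\Gr{W}_j.
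\end{align*}
Define $\Gr{G}_B$ in the same way, and let $\Gr{G}=\Gr{G}_A\vee\Gr{G}_B$, which is connected.

Let $f\in\X$ and $x=f(\Gr{P})$. By Lemma~\ref{lemma:E7}, we have $x\in[7,9]$ and $f(\CGr{P})\geq 63/x$.
Lemma~\ref{lemma:polynomial} and Theorem~\ref{theorem:vrana} give
\begin{align*}
f(\Gr{G})=\max\{f(\Gr{G}_A),f(\Gr{G}_B)\}\geq 3N+\max\{A(x),B(x)\}.
\end{align*}
For each $x\in[7,9]$, equality holds for the element of $\X$ in the second item of Lemma~\ref{lemma:E7}.
Equality \eqref{eq:minmax} now follows from Theorem~\ref{theorem:duality}.
\end{proof}

The last ingredient does not involve graphs, and it is proved in Appendix~\ref{appendix:interpolation}.

\begin{lemma}\label{lemma:interpolation}
Let $e\in\N$, and let $\rho\geq 40M\cdot 9^e$ be a real algebraic number of degree at most $2e+1$. Then
there are admissible $A,B\in\mathcal{L}_e$ and $\xi\in(7,9)$ such that
\begin{align}
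A(\xi)=B(\xi)=\rho,\qquad A'(\xi)>0>B'(\xi).
\end{align}
\end{lemma}

\begin{theorem}\label{theorem:algebraic}
Every real algebraic number $r$ of degree $d$ with $r\geq 10^6\cdot 3^d$ is the Shannon capacity of a
connected graph.
\end{theorem}

\begin{proof}
The case $d=1$ is contained in Theorem~\ref{theorem:rational}. For $d\geq 2$, let $e=\lfloor d/2\rfloor$.
Then $d\leq 2e+1$ and $r\geq 100M\cdot 9^e$, so Lemma~\ref{lemma:interpolation} applies to
$\rho=r-54M\cdot 9^e$. The resulting functions $A$ and $B$ have positive coefficients, and hence they are
convex on $(0,\infty)$. It follows that $A(x)\geq\rho$ for $x\geq\xi$, and $B(x)\geq\rho$ for
$0<x\leq\xi$. The minimum in \eqref{eq:minmax} therefore equals $\rho$, and Lemma~\ref{lemma:minmax} gives
a connected graph of capacity $r$.
\end{proof}

\section{Outlook}\label{section:outlook}

The results above leave the following questions open.
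\begin{enumerate}
\item {\em Is every rational number $r\geq 2$ a Shannon capacity?} Theorem~\ref{theorem:rational} reduces
this question to the interval $(2,270)$. We have not tried to minimize the constant. Reaching $2$ would
require another idea, since a graph that contains a frame has capacity at least $3$.
\item {\em Is there one threshold above which all real algebraic numbers are capacities?} The dependence on
$d$ in Theorem~\ref{theorem:algebraic} comes from the strong powers of $\Gr{P}$ and $\CGr{P}$, and our
argument does not remove it.
\item {\em Is the auxiliary graph necessary?} We do not determine the capacity of $\CK{n}{k}$ itself. In
particular, we do not know whether $\Theta\bigl(\CK{ta}{tq}\bigr)$ tends to $a/q$ as $t\to\infty$ when
$a/q>2$ is not an integer.
\item {\em Is every sufficiently large rational number the capacity of a graph for which the Lov\'{a}sz
bound is tight?} Our upper bounds come from ranks in positive characteristic. By
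Remark~\ref{remark:gleason}, a rigid graph cannot be built from orthonormal bases of $\R^3$.
\end{enumerate}

\appendix
\section{Proof of Lemma~\ref{lemma:interpolation}}\label{appendix:interpolation}

Let $\mathcal{U}\subset\mathcal{L}_e$ be the open set in which all the coefficients in \eqref{eq:laurent}
are larger than $M$. We first solve the problem with real coefficients, taking all conjugates of $\rho$
into account, and then pass to nearby rational coefficients.

\medskip\noindent{\em A real solution.}
Let $x_0=\sqrt{63}\in(7,8)$. Define $A_0\in\mathcal{L}_e$ by
\begin{align*}
c_j=M+1\quad(j\notin\{0,-e\}),\qquad c_{-e}=(M+1)\Bigl(1+\frac{e+1}{e}\,x_0\Bigr),
\end{align*}
with $c_0$ chosen so that $A_0(x_0)=\rho$. Since $63/x_0=x_0$,
\begin{align*}
x_0A_0'(x_0)=\sum_{j=-e}^{e+1}j\,c_j\,x_0^{|j|}=0.
\end{align*}
The nonconstant terms of $A_0(x_0)$ add up to at most
\begin{align*}
(M+1)\Bigl(2\sum_{j=1}^e8^j+3\cdot 8^{e+1}\Bigr)\leq 32(M+1)\,8^e.
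\end{align*}
As $\rho\geq 40M\cdot 9^e$, it follows that $c_0>M$, and so $A_0\in\mathcal{U}$.

Let $K=\Q(\rho)$, of degree $d\leq 2e+1$, and let $\sigma$ range over its $d$ embeddings into $\mathbb{C}$.
We choose nonzero numbers $x_\sigma$ with
\begin{align}\label{eq:conjugates}
A_0(x_\sigma)=\sigma(\rho),\qquad x_{\bar\sigma}=\overline{x_\sigma}.
\end{align}
For the identity embedding, take $x_0$. For every other real embedding, a negative solution exists.
Indeed, the extreme exponents $-e$ and $e+1$ have opposite parities, so $A_0$ tends to infinities of
opposite signs at the two ends of $(-\infty,0)$. For a pair of nonreal embeddings, take a root of the
polynomial $x^e(A_0(x)-\sigma(\rho))$ and its complex conjugate. This root is nonzero, because the constant
term of the polynomial is nonzero.

The numbers $x_\sigma$ are distinct, since the numbers $\sigma(\rho)$ are distinct. Define
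\begin{align*}
R_0(x)=\varepsilon\,x^{-e}\prod_\sigma(x-x_\sigma),
\end{align*}
where $\varepsilon$ is a nonzero rational number. Then $R_0\in\mathcal{L}_e$, because the product is a real
polynomial of degree $d\leq 2e+1$. The root $x_0$ is simple, so the sign of $\varepsilon$ can be chosen to
give $R_0'(x_0)>0$. Take $|\varepsilon|$ small enough that $A_0\pm R_0\in\mathcal{U}$.

\medskip\noindent{\em A rational solution.}
The image of $K$ under its embeddings is dense in the real vector space of tuples $(y_\sigma)$ with
$y_{\bar\sigma}=\overline{y_\sigma}$, since a basis of $K$ over $\Q$ maps to a basis of that space. Choose
$\xi_\nu\in K$ with $\sigma(\xi_\nu)\to x_\sigma$ for all $\sigma$ as $\nu\to\infty$. For large $\nu$, these
conjugates are distinct and nonzero, so $K=\Q(\xi_\nu)$. Also choose $\widetilde A_\nu\in\mathcal{L}_e$ with
rational coefficients such that $\widetilde A_\nu\to A_0$. There is a polynomial $S_\nu\in\Q[x]$ of degree
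less than $d$ with
\begin{align*}
S_\nu(\xi_\nu)=\xi_\nu^{\,e}\bigl(\rho-\widetilde A_\nu(\xi_\nu)\bigr).
\end{align*}
Applying $\sigma$ and using \eqref{eq:conjugates} shows that $S_\nu(\sigma(\xi_\nu))\to 0$ for every
$\sigma$. These $d$ interpolation nodes have distinct limits, so the coefficients of $S_\nu$ tend to zero
by Lagrange's formula. Set
\begin{align*}
A_\nu(x)=\widetilde A_\nu(x)+x^{-e}S_\nu(x),\qquad
R_\nu(x)=\varepsilon\,x^{-e}\prod_\sigma\bigl(x-\sigma(\xi_\nu)\bigr).
\end{align*}
Both lie in $\mathcal{L}_e$ and have rational coefficients. They satisfy $A_\nu(\xi_\nu)=\rho$ and
$R_\nu(\xi_\nu)=0$, and they converge to $A_0$ and $R_0$, respectively. For large $\nu$, the functions
$A=A_\nu+R_\nu$ and $B=A_\nu-R_\nu$ are thus admissible, and they take the value $\rho$ at
$\xi=\xi_\nu\in(7,9)$. Their derivatives at this point converge to $R_0'(x_0)>0$ and $-R_0'(x_0)<0$,
respectively. This completes the proof. \qed

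\end{document}
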